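\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{frontmatter}

\title{Word learning under correlated infinite uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The candidate meanings of a new word may be infinite in number, and similar meanings tend to come to mind together. Blythe, Smith and Smith characterised when cross-situational learning succeeds under infinite uncertainty. Their criterion assumes that the true meaning is always inferred, and it involves conditional probabilities of every order, which they evaluated for independent and for nested meanings. We obtain an explicit criterion for meanings with Gaussian saliences, allowing arbitrary frequencies, arbitrary similarities, persistence between exposures and a true meaning that is sometimes missed. A word is learnt exactly when its true meaning is the most frequent by a positive margin and a single quantity, the \emph{width} of the meaning space, is finite. The width also governs how long learning takes. We prove upper and lower bounds with optimal constants and, when the frequencies decay to zero, an exact asymptotic formula that holds for every pattern of similarities. The main step is a converse to Gordon's escape theorem that needs no convexity.
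\end{abstract}

\end{frontmatter}

\section{Word learning and the similarity of meanings}

A child who hears a new word is rarely told what it means. The situation suggests many candidates, and since \citet{Quine} it has been customary to suppose that it may suggest infinitely many. A cross-situational learner deals with this by comparing occasions of use and favouring the meaning that recurs \citep{Siskind}. The time this takes has been calculated for large lexicons \citep{BSS10}, under mutual exclusivity \citep{RSB} and with decaying memory \citep{HB}.

\citet{BSS16} showed that the strategy can succeed even under infinite uncertainty. Suppose that the true meaning is inferred at every exposure. Let $p_m(t)$ be the probability that the $m$th rival has been inferred at each of $t$ exposures, given that none of the preceding rivals has. Their main theorem says that the learning time is finite if and only if
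\begin{equation}\label{old}
\lim_{t\to\infty}\sum_{m\ge1}p_m(t)=0 .
\end{equation}
For independent rivals they deduced that frequencies decaying as a power of rank permit learning, whereas logarithmic decay does not. They also solved the opposite extreme, in which the rivals are nested.

Real meanings lie between these extremes: a scene that suggests ``rabbit'' is likely, but not certain, to suggest ``hare''. In this situation (\ref{old}) is of limited help, since finding the $p_m(t)$ is as hard as finding the probability of learning itself. Accordingly, Blythe et al.\ studied partial correlations, and failures to infer the true meaning, by simulation. They treated correlations in time heuristically, and proposed similarity-structured meaning spaces as a topic for further work.

In this paper we solve these problems together, in a model where a meaning is inferred when its Gaussian salience exceeds a threshold. The model allows any frequencies and any matrix of correlations between saliences, and it contains both of the solved extremes. We replace (\ref{old}) by the finiteness of one number $W$, which is determined by how often meanings occur singly and in pairs. We then go beyond finiteness. If the frequencies of the rivals decay to zero, however slowly, the learning time for large $W$ is asymptotically $\tau W^2/a_0$, where $\tau$ is the correlation time and $a_0$ is the probability of inferring the true meaning.

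\section{Earlier work: independent meanings and random half-spaces}

Two lines of mathematical work are close to our problem. The first asks when the observed frequencies of infinitely many events converge uniformly. For independent events of decreasing probability, \citet{CK} showed that the answer is again power-law decay. For correlated events, \citet{BCK} gave separate necessary and sufficient conditions, and proved that pair correlations do not decide the question for general distributions. These results concern estimation error rather than the time at which the last rival is defeated.

The second concerns the storage capacity of a perceptron. In our model meanings are unit vectors, and each exposure retains those in a random half-space. The number of half-spaces needed to remove every vector is known for the sphere \citep{Cover,Gardner}, and \citet{GD} considered the version in which errors are tolerated. The comparison inequality behind Gordon's escape theorem \citep{Gordon85,Gordon88} bounds this number from above for any set of vectors. Our upper bounds follow \citet{Stojnic} in using it this way.

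Matching lower bounds are harder. They are known under convexity \citep{ALMT,Stojnic} and for special sets such as the discrete cube \citep{KR,DS,LSZ}. A set of meanings has no such structure. Our main mathematical contribution is a lower bound for arbitrary sets of vectors, with the best possible constant; we know of no earlier bound of this kind. Two published results enter its proof: Neeman's extension \citep{Neeman} of the noise-stability inequalities of \citet{Borell} and \citet{IM}, and Talagrand's positivity principle for spin glasses, in the form given by \citet{Panchenko}.

\section{Model of a structured learning problem}

There is a target meaning, labelled $0$, and a finite or infinite list of incidental meanings $m=1,2,\ldots$. In episode $i$, meaning $m$ has a standard normal \emph{salience} $X_{m,i}$. We write $\varphi$ for the normal density and $\bar\Phi$ for its upper tail, and make two assumptions.

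\begin{description}
\item[Assumption A:] Meaning $m$ is inferred when $X_{m,i}>u_m$, and so has frequency $a_m=\bar\Phi(u_m)$. Here $0<a_m<1$ for $m\ge1$, and $0<a_0\le1$.
\item[Assumption B:] The saliences are jointly Gaussian, with
\[
\E[X_{m,i}X_{m',j}]=R_{mm'}\,r(i-j).
\]
The correlation matrix $R$ is arbitrary. The autocorrelation $r$ is nonnegative, with $r(0)=1$ and $r(n)\to0$ as $n\to\infty$.
\end{description}

A target that is always inferred has $u_0=-\infty$. We may write $R_{mm'}=\langle e_m,e_{m'}\rangle$ for unit vectors $e_m$, and think of $R_{mm'}$ as the similarity of two meanings in a feature space. It can be negative. The identity matrix gives independent meanings, and the matrix of ones gives nested meanings. Persistence is measured by
\[
\tau_t=\sum_{|n|\le t}r(n),\qquad \tau=\lim_{t\to\infty}\tau_t\in[1,\infty].
\]
Independent episodes have $\tau=1$.

The learner counts the number $N_m(t)$ of the first $t$ episodes in which meaning $m$ was inferred. The word is learnt when the target is strictly ahead, which happens with probability
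\[
L(t)=\Pr[\,N_0(t)>N_m(t)\text{ for all }m\ge1\,].
\]
For $a_0=1$ this is the eliminative learner to which (\ref{old}) applies. The learning time $t^*(\epsilon)$ is the least $t\ge1$ such that $L(s)\ge1-\epsilon$ for all $s\ge t$. We say that the learning time is finite if $t^*(\epsilon)<\infty$ for every $\epsilon\in(0,1)$.

\section{Explicit conditions for learning in finite time}

\subsection{The width of a meaning space}

Let $(G_m)$ be a standard normal family with correlations $R$, representing one episode. From now on, suprema run over the incidental meanings. Put
\begin{equation}\label{W}
c=\sup_m a_m,\qquad W=\E\sup_m\frac{G_m}{\sqrt{2\ln(1/a_m)}} .
\end{equation}
We call $W$ the \emph{width}. It is the expected salience of the most prominent rival, after each rival has been discounted for its implausibility. The frequencies of two meanings and of their joint occurrence determine $R_{mm'}$, so $W$ depends only on single and pair frequencies. Our first result is the following; all derivations are in the Appendices.

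\begin{result}\label{r1}
The learning time is finite if and only if
\begin{equation}\label{new}
c<a_0\qquad\text{and}\qquad W<\infty .
\end{equation}
If $c<a_0$ and $W=\infty$, then $L(t)=0$ for every $t$.
\end{result}

Thus it is not enough for the target to be the most frequent meaning. On the other hand, once it is ahead by a positive margin, its reliability has no further bearing on whether learning succeeds. Nor does persistence, even when $\tau$ is infinite.

\subsection{Power laws and hierarchies}\label{examples}

Three consequences illustrate the criterion. In each we assume $c<a_0$.

First, suppose that $R_{mm'}\le\rho<1$ for all distinct rivals. Then the learning time is finite if and only if the rivals can be ranked so that $a_m=O(m^{-\gamma})$ for some $\gamma>0$. Correlations bounded away from one therefore never move the boundary of learnability.

Second, increasingly fine distinctions can make a plausibility ranking unnecessary. Let the rivals be the non-root nodes of an infinite tree in which a node at depth $j-1$ has $n_j\ge2$ children. Give each node an independent normal variable. The salience of a node is the normalised sum of the variables on its path from the root, with weight $2^{-j}$ at depth $j\ge1$. If \emph{all} rivals have the same frequency, the learning time is finite if and only if
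\begin{equation}\label{tree}
\sum_{j\ge1}2^{-j}\sqrt{\ln n_j}<\infty .
\end{equation}

Third, power laws underlie every learnable case. Represent a meaning by the vector $e_m/\sqrt{2\ln(1/a_m)}$. Then the learning time is finite if and only if all rivals lie in the closed convex hull of a sequence of meanings whose $k$th member has frequency at most $(k+1)^{-\gamma}$, for some $\gamma>0$. Informally, the rivals must be blends of primitive meanings that obey a power law.

\subsection{Learning times given independent episodes}

There are two natural measures of how far rival $m$ is from matching the target:
\begin{equation}\label{costs}
h_m=\KL(a_0,a_m),\qquad
\alpha_m=\int_{u_0}^{u_m}(u_m-x)^2\varphi(x)\,{\rm d}x ,
\end{equation}
where $\KL(b,a)=b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}$. The first measures how improbable it is that the rival reaches frequency $a_0$ by chance. The second is the least mean squared change of salience that would bring it there. Define
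\[
D_-=\Big(\E\sup_m\frac{G_m}{\sqrt{2h_m}}\Big)^2,\qquad
D_+=\Big(\E\sup_m\frac{G_m}{\sqrt{\alpha_m}}\Big)^2 .
\]
When the target is always inferred, $D_-=W^2$.

\begin{result}\label{r2}
Let episodes be independent. Fix $0<\bar c<a_0$ and $\epsilon\in(0,1)$. Along any sequence of meaning spaces with $c\le\bar c$ and finite widths $W\to\infty$,
\begin{equation}\label{sharp}
(1-o(1))\,D_-\le t^*(\epsilon)\le(1+o(1))\,D_+ .
\end{equation}
For every $0<a<a_0$, each bound is attained asymptotically by spaces in which all rivals have frequency $a$. Moreover, whenever $c<a_0$ and $0<\epsilon\le1/2$,
\begin{equation}\label{order}
C^{-1}\big(W^2+\ln(1/\epsilon)\big)\le t^*(\epsilon)\le C\big(W^2+\ln(1/\epsilon)\big),
\end{equation}
where $C$ depends only on $c$ and $a_0$.
\end{result}

\citet{BSS16} estimated the learning time by $\ln\epsilon/\ln c$, the time needed to eliminate the strongest rival. Equation~(\ref{order}) shows that the whole infinite family of rivals adds a single term, of order $W^2$.

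For an example of (\ref{sharp}), take $a_0=1$ and all $a_m=1/2$, and write $w=\E\sup_mG_m$. Then, asymptotically,
\[
\frac{w^2}{2\ln2}\le t^*(\epsilon)\le2w^2 .
\]
This locates the zero-margin capacity of a perceptron with \emph{any} set of permitted weight vectors to within a factor $4\ln2\approx2.77$. Neither constant can be improved.

\subsection{Persistent inferences and unreliable targets}

The two bounds meet in the setting emphasised by Blythe et al., where the frequencies of the rivals decay to zero. Here we can also include correlations between episodes.

\begin{result}\label{r3}
Fix $\epsilon\in(0,1)$, an autocorrelation with $\tau<\infty$, and numbers $a_0>\bar a_1\ge\bar a_2\ge\cdots$ with $\bar a_m\to0$. Along any sequence of meaning spaces with $a_m\le\bar a_m$ for $m\ge1$ and finite widths $W\to\infty$,
\begin{equation}\label{exact}
t^*(\epsilon)\sim\frac{\tau}{a_0}\,W^2 .
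\end{equation}
\end{result}

The three sources of difficulty simply multiply. Blythe et al.\ expected persistence to slow learning by a factor of the order of the correlation time, and in this limit the factor is exactly $\tau$. Missing the target costs a factor $1/a_0$. The entire pattern of similarities enters through $W$. For instance, the first $M$ independent rivals with logarithmically decaying frequencies $a_m=c\ln2/\ln(m+1)$, where $c<a_0$, give
\begin{equation}\label{log}
t^*(\epsilon)\sim\frac{\tau}{a_0}\,\frac{\ln M}{\ln\ln M}.
\end{equation}

\section{Why rivals survive: a converse to Gordon's bound}

The lower bounds require us to find a rival that does well over many episodes, knowing only that some rival is very salient in a single episode. We do this through a general statement. Write $X_m=(X_{m,1},\ldots,X_{m,t})$, which has covariance $\Gamma=(r(i-j))_{i,j\le t}$. Call $E\subset\Real^t$ \emph{increasing} if raising coordinates never takes a point out of $E$. Define
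\[
P_\zeta(E)=\Pr[Y\in E,\ Y'\in E],
\]
where $Y,Y'$ are jointly Gaussian and centred, each has covariance $\Gamma$, and their cross-covariance is $(1-\zeta)\Gamma$. This is the probability that a record lies in $E$ both before and after a slight disturbance.

\begin{result}\label{r4}
For all $\eta,\zeta\in(0,1)$ there is a number $H_0$, depending only on $\eta$ and $\zeta$, with the following property. Let $E_m\subset\Real^t$ be open increasing sets with $P_\zeta(E_m)\ge{\rm e}^{-H_m}$, where $H_0\le H_m<\infty$. If
\[
\E\sup_m\frac{G_m}{\sqrt{2H_m}}\ge1+\eta ,
\]
then $\Pr[X_m\in E_m\text{ for some }m]\ge1-\eta$.
\end{result}

When all similarities are nonnegative, this follows from Neeman's inequality. Negative similarities can be removed by mixing in a feature common to all meanings. That suffices for Result~\ref{r1}, but it loses a factor of two in the learning time. To recover this factor we reveal the saliences gradually, and follow a smoothed maximum which is built to be almost insensitive to negatively correlated pairs.

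\section{Discussion}

Criterion (\ref{old}) applies to any distribution of inferences, provided that the target is never missed. Our results allow the target to be missed, but assume Gaussian saliences. Some structural assumption is unavoidable in a criterion based on pairs, as we can see by adapting a construction of \citet{BCK}.

Let $a_0=1$, let episodes be independent, and divide the rivals into independent blocks of sizes $M_k$. In block $k$ put $p=2^{-k}$ and $q=p/(4-2p)$, and define $\delta$ by $(1-\delta)(1-q)=1-p/2$. In one environment the block is active with probability $p$, and only then are its members inferred, independently with probability $1/2$. In another, the whole block is inferred with probability $\delta$, and otherwise its members are inferred independently with probability $q$. Single and pair frequencies within the block are $p/2$ and $p/4$ in both. In the first environment $1-L(t)\le\sum_k2^{-kt}\to0$. In the second, $L(t)\le(1-q^t)^{M_k}$ for each $k$, so $L(t)=0$ if the blocks grow fast enough.

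Some questions remain within the Gaussian model. We have assumed that all meanings share one nonnegative autocorrelation. We give no rate for the convergence in (\ref{sharp}) and (\ref{exact}). Finally, when many rivals are frequent, the position of the learning time between $D_-$ and $D_+$ depends on finer features of the meaning space, which we have not identified.

\section{Conclusions}

For Gaussian meaning spaces with arbitrary similarities, cross-situational learning succeeds exactly when the target leads by a positive margin and the width is finite. The squared width sets the learning time, within optimal bounds for independent episodes, and through the formula $\tau W^2/a_0$ when frequencies decay to zero. A learner can therefore overcome infinite uncertainty because rival meanings are implausible, because they resemble one another, or through a mixture of the two. The width states how the one can be traded for the other.

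\newpage
\appendix

\section{Gaussian comparisons}

We use the following standard facts; see \citet{LT} for background.
\begin{description}
\item[Concentration.] A locally Lipschitz function $f$ of independent standard normals has $\Var f\le\E|\nabla f|^2$. A finite maximum of centred jointly Gaussian variables of variance at most $\sigma^2$ has variance at most $\sigma^2$, and exceeds its mean by $x>0$ with probability at most ${\rm e}^{-x^2/2\sigma^2}$. The same holds for a countable supremum with finite mean. If the mean is infinite, the supremum is almost surely infinite.
\item[Sudakov's inequality.] If $J$ of the vectors $e_m$ are at mutual distances at least $\delta$, then $\ln J\le C_0\delta^{-2}(\E\sup_mG_m)^2$, with $C_0$ universal.
\item[Slepian's inequality.] Increasing some covariances of a centred Gaussian vector cannot decrease the expectation of a smooth function, with bounded derivatives, whose corresponding mixed derivatives are nonnegative. In particular, since $r\ge0$,
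\begin{equation}\label{orthant}
\Pr[N_m(t)=t]\ge a_m^t .
\end{equation}
\end{description}

Throughout, $Z$ is a standard normal variable and $\xi$ a standard normal vector in $\Real^t$. They are independent of each other and of $(G_m)$, and all three are independent of the saliences. We write $X_m=\Gamma^{1/2}\Xi_m$, where the $t$ coordinates of $(\Xi_m)$ are independent copies of $(G_m)$. Note that $\|\Gamma\|\le\tau_t$. We also write $x_+=\max(x,0)$.

If bounded positive weights satisfy $x_m\le Ky_m$ for all $m>m_0$, then taking positive parts gives
\begin{equation}\label{weights}
\E\sup_m x_mG_m\le K\Big(\E\sup_{m>m_0}y_mG_m+\sup_my_m\Big)+m_0\sup_mx_m .
\end{equation}

The first lemma is a form of Gordon's escape theorem.

\begin{lemma}\label{upper}
For Borel sets $E_m\subset\Real^t$ and $Y=\Gamma^{1/2}\xi$,
\[
\Pr[\exists m:X_m\in E_m]\le2\Pr[\exists m:\sqrt{\tau_t}\,G_m\ge\dist(Y,E_m)] .
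\]
\end{lemma}

\begin{proof}
The theorem of \citet{Gordon85} states the following. Let finite centred Gaussian arrays satisfy $\E A_{ij}A_{ik}=\E B_{ij}B_{ik}$, and $\E A_{ij}A_{lk}\ge\E B_{ij}B_{lk}$ for $i\ne l$. Then for any constants $\lambda_{ij}$, the variable $\min_i\max_j(A_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-\lambda_{ij})$.

By monotone convergence we may take finitely many meanings. Let $E'_m$ be the preimage of $E_m$ under $\Gamma^{1/2}$, discarding empty ones. Index rows by $(m,y)$ with $y\in E'_m$, and columns by unit vectors $v\in\Real^t$. Take
\[
A=\langle v,\Xi_m\rangle+Z,\qquad B=\langle v,\xi\rangle-G_m,\qquad \lambda=\langle v,y\rangle .
\]
The covariances differ by $(1-R_{mm'})(1-\langle v,v'\rangle)\ge0$, which vanishes within a row. Passing to the limit through finite sets of $v$, and then of $y$, we find that $\min_m\dist(\Xi_m,E'_m)+Z$ dominates $\min_m(\dist(\xi,E'_m)-G_m)$. The former is at most zero if some $X_m\in E_m$ and $Z\le0$. Finally, $\dist(Y,E_m)\le\sqrt{\tau_t}\dist(\xi,E'_m)$.
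\end{proof}

\begin{lemma}\label{crude}
For open increasing sets $E_m$ with $q_m=\Pr[X_m\in E_m]$,
\[
\Pr[\exists m:X_m\in E_m]\ge\Pr\big[\exists m:G_m+Z>2\sqrt{\ln(1/q_m)}\big] .
\]
\end{lemma}

\begin{proof}
Again take finitely many meanings. Replace $R_{mm'}$ by $(1+R_{mm'})/2\ge0$. This leaves the law of each $X_m$ unchanged and, since $r\ge0$, does not decrease any covariance between different meanings. For nonnegative smooth decreasing functions $\psi_m$, the product $\prod_m\psi_m(X_m)$ has nonnegative mixed derivatives between different meanings. Approximate the indicator of the complement $E_m^c$ by mollifications of $(1-k\dist(\cdot,E_m^c))_+$, with $k\to\infty$. Slepian's inequality then shows that the replacement cannot decrease $\Pr[\forall m:X_m\notin E_m]$.

The theorem of \citet{Neeman} concerns finitely many standard normal vectors in $\Real^t$ with joint covariance $\tilde R\otimes I$, where $\tilde R$ has nonnegative entries. It states that the probability that each lies in a set of prescribed Gaussian measure is maximised by parallel half-spaces with a common orientation. We apply it to the preimages of the sets $E_m^c$ under $\Gamma^{1/2}$, and obtain
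\[
\Pr[\forall m:X_m\notin E_m]\le\Pr\big[\forall m:(G_m+Z)/\sqrt2\le\bar\Phi^{-1}(q_m)\big].
\]
The lemma follows because $\bar\Phi^{-1}(q)\le\sqrt{2\ln(1/q)}$.
\end{proof}

\section{Derivation of the converse bound}

In the next two lemmas the family of meanings is finite, and $w=\E\max_mG_m$.

We need the positivity principle \citep{Panchenko}, which Talagrand introduced to control negative overlaps in spin-glass interpolations. \emph{For every $\varepsilon>0$ there is $V<\infty$ such that the unit sphere of any finite dimension carries a random function $\chi$, a mixture of centred Gaussian processes of variance at most $V$, with the following property. For every finitely supported probability measure $\nu$ on the sphere, the probability measure $\nu_\chi\propto{\rm e}^{\chi}\nu$ satisfies}
\begin{equation}\label{positivity}
\E\,\nu_\chi^{\otimes2}\{(z,z'):\langle z,z'\rangle\le-\varepsilon\}\le\varepsilon .
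\end{equation}
It is essential that $V$ depends on neither $\nu$ nor the dimension.

\begin{lemma}\label{softmax}
For $\kappa,\vartheta\in(0,1/2]$ there is $w_0$ such that, if $w\ge w_0$, there is a smooth function $F$ of $x=(x_m)$, with bounded first and second derivatives, satisfying at every $x$:
\begin{enumerate}
\item[(i)] $0\le F(x)-\max_mx_m\le\vartheta w^2$;
\item[(ii)] $\partial_m\partial_{m'}F\le0$ for $m\ne m'$;
\item[(iii)] $\sum_{m,m':\,R_{mm'}<-\kappa/2}|\partial_m\partial_{m'}F|\le\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\kappa/8$ and take a maximal $\delta$-separated subset $z_1,\ldots,z_J$ of the $e_m$. Partition the meanings into nonempty cells ${\cal C}_j$ with $|e_m-z_j|\le\delta$ for $m\in{\cal C}_j$. By Sudakov's inequality, $\ln J\le C_0w^2/\delta^2$. Set $\beta=3C_0/(\vartheta\delta^2)$, and take $\chi$ and $V$ from (\ref{positivity}) with $\varepsilon=\min(\kappa/4,\vartheta/\beta)$. For $\beta'\ge\beta$ define
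\[
F_j(x)=\frac1{\beta'}\ln\sum_{m\in{\cal C}_j}{\rm e}^{\beta'x_m},\qquad
F(x)=\frac1\beta\,\E_\chi\ln\sum_j{\rm e}^{\beta F_j(x)+\chi(z_j)} .
\]
Jensen's inequality gives $0\le\E\ln\sum_j\nu_j{\rm e}^{\chi(z_j)}\le V/2$ for any probability vector $\nu$. Hence, if there are $M$ meanings,
\[
0\le F(x)-\max_mx_m\le\frac{\ln M}{\beta'}+\frac{\ln J}{\beta}+\frac{V}{2\beta}.
\]
Each term is at most $\vartheta w^2/3$ once $\beta'$ and $w_0$ are large. The choice of $w_0$ depends only on $\kappa$ and $\vartheta$. This proves (i).

Let $\pi$ be the probability vector with $\pi_j\propto{\rm e}^{\beta F_j(x)+\chi(z_j)}$. Put $\sigma_m=\partial_mF_j\ge0$ for $m\in{\cal C}_j$, so that the $\sigma_m$ sum to one in each cell. For distinct $m\in{\cal C}_j$ and $m'\in{\cal C}_k$,
\[
\partial_m\partial_{m'}F=\sigma_m\sigma_{m'}\,
\E_\chi\big[-\beta\pi_j\pi_k-(\beta'-\beta)\pi_j{\bf 1}_{j=k}\big],
\]
which proves (ii). If $R_{mm'}<-\kappa/2$, then $\langle z_j,z_k\rangle<-\kappa/2+2\delta\le-\varepsilon$, and in particular $j\ne k$. Apply (\ref{positivity}) to the measure with weights proportional to ${\rm e}^{\beta F_j(x)}$. It bounds the sum in (iii) by $\beta\varepsilon\le\vartheta$.
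\end{proof}

The next lemma says that imposing a soft constraint of probability ${\rm e}^{-H}$ on every meaning uses up at most about $2H$ of the squared width.

\begin{lemma}\label{budget}
For $\theta>0$ and $K\ge1$ there is $w_0$ such that the following holds whenever $w\ge w_0$. Let $f_m:\Real^t\to(-\infty,0]$ be $Kw$-Lipschitz, with $\E\,{\rm e}^{f_m(\xi)}\ge{\rm e}^{-H}$, and put
\[
S=\max_m\Big(f_m(\Xi_m)+\tfrac12(G_m)_+^2\Big)_+ .
\]
Then $\E S\ge\frac12w^2-H-\theta w^2$ and $\Var S\le(K^2+2)w^2$.
\end{lemma}

\begin{proof}
Take the $e_m$ in $\Real^d$. Let $B(q)$, $0\le q\le1$, be a $t\times d$ matrix of independent Brownian motions, and write $\Xi_m=B(1)e_m$ and $G_m=\langle g,e_m\rangle$. As a function of $(B(1),g)$, $S$ has squared gradient at most $K^2w^2+(\max_mG_m)^2$. The mean of this is at most $K^2w^2+w^2+1$, which gives the variance bound for $w\ge1$.

\emph{Revealing the saliences.} We use the drift of \citet{Follmer}. Put
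\[
\phi_m(q,x)=\ln\E\,{\rm e}^{f_m(x+\sqrt{1-q}\,\xi)} .
\]
This function is nonpositive and $Kw$-Lipschitz in $x$. Let $b_m(q)=\nabla\phi_m(q,B(q)e_m)$ until $Q_m(q)=\int_0^q|b_m|^2$ first reaches $w^2$, and let $b_m=0$ afterwards. Set
\[
M_m(q)=\int_0^q\langle b_m,{\rm d}B\,e_m\rangle .
\]
Since ${\rm e}^{\phi_m}$ solves the backward heat equation, It\^o's formula gives
\begin{equation}\label{ito}
M_m(1)=\ell_m-\phi_m(0,0)+\tfrac12Q_m(1)\le\ell_m+H+\tfrac12Q_m(1).
\end{equation}
Here $\ell_m\le0$ is the value of $\phi_m$ at the stopping time, or $\ell_m=f_m(\Xi_m)$ if stopping has not occurred by time $1$.

\emph{Interpolation.} For $\kappa\in(0,1/2]$ let $\tilde G_m=\sqrt{1-\kappa}\,G_m+\sqrt\kappa\,Z$. Its correlations $\tilde R_{mm'}=(1-\kappa)R_{mm'}+\kappa$ satisfy
\begin{equation}\label{dominate}
\tilde R_{mm'}\ge|R_{mm'}|\qquad\text{whenever }R_{mm'}\ge-\kappa/2 .
\end{equation}
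Define
\[
s_m(q)=(1+\kappa)w^2-Q_m(q),\qquad
T_m(q)=M_m(q)+\sqrt{s_m(q)}\,\tilde G_m ,
\]
so that $\kappa w^2\le s_m\le2w^2$. Take $F$ from Lemma~\ref{softmax}. Apply It\^o's formula to $F(T(q))$, and then Gaussian integration by parts to $\tilde G$, which is independent of $B$. All the $b_m$ are bounded, so the stochastic integrals have mean zero, and
\begin{multline}\label{interp}
\E F(T(1))-\E F(T(0))\\
=\frac12\,\E\int_0^1\sum_{m,m'}\partial_m\partial_{m'}F(T)\,
\big[R_{mm'}\langle b_m,b_{m'}\rangle-\tilde R_{mm'}A_{mm'}\big]\,{\rm d}q ,
\end{multline}
where
\[
A_{mm'}=\frac12\Big(|b_m|^2\sqrt{\frac{s_{m'}}{s_m}}+|b_{m'}|^2\sqrt{\frac{s_m}{s_{m'}}}\Big)\ge|b_m||b_{m'}| .
\]
The diagonal terms in (\ref{interp}) vanish. The off-diagonal terms with $R_{mm'}\ge-\kappa/2$ are nonnegative, by (\ref{dominate}) and (ii). In the remaining terms, the bracket has absolute value at most $2K^2w^2\sqrt{2/\kappa}$. By (iii), the right side of (\ref{interp}) is therefore at least $-\vartheta K^2w^2\sqrt{2/\kappa}$. Since $\E\max_mT_m(0)=\sqrt{1-\kappa^2}\,w^2$, property (i) yields
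\begin{equation}\label{start}
\E\max_mT_m(1)\ge(1-\kappa)w^2-\vartheta w^2\big(1+K^2\sqrt{2/\kappa}\big).
\end{equation}

\emph{The endpoint.} By (\ref{ito}), with $s_m=s_m(1)$,
\[
T_m(1)\le H+\frac{1+\kappa}2w^2+w|Z|+\Big[\ell_m+\sqrt{s_m}\,(G_m)_+-\frac{s_m}2\Big].
\]
If meaning $m$ was not stopped, the bracket is at most $f_m(\Xi_m)+\frac12(G_m)_+^2\le S$. If it was stopped, then $s_m=\kappa w^2$ and the bracket is at most $\sqrt\kappa\,w(G_m)_+$. As $\E\max_m(G_m)_+\le w+1$, comparison with (\ref{start}) gives
\[
\E S\ge\frac{w^2}2-H-\frac{3\kappa}2w^2-\sqrt\kappa\,w(w+1)-w-\vartheta w^2\big(1+K^2\sqrt{2/\kappa}\big).
\]
Choose $\kappa$ small, then $\vartheta$ small, and finally $w_0$ large.
\end{proof}

\begin{proof}[Proof of Result~\ref{r4}]
We first make the $H_m$ nearly equal. Let $\lambda=(1+\eta)^{1/4}$, and pass to a finite subfamily with $\E\max_mG_m/\sqrt{2H_m}\ge\lambda^3$. For $j\ge0$ put $x_j=\lambda^j\sqrt{2H_0}$, and let class $j$ contain the meanings with $x_j\le\sqrt{2H_m}<x_{j+1}$. The maximum of $G_m$ over a nonempty class has mean $w_j\ge0$ and variance at most one. Hence
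\[
\lambda^3\le\max_j\frac{w_j}{x_j}+\sum_{j\ge0}\frac1{x_j}.
\]
For large $H_0$ the sum is at most $\lambda^3-\lambda^2$, so some class has $w:=w_j\ge\lambda^2x_j$. Keep only this class. Then $w\ge\sqrt{2H_0}$, and every $H_m$ is at most $H:=w^2/(2\lambda^2)$. Put $\theta=(1-\lambda^{-2})/6$, so that $\frac12w^2-H=3\theta w^2$.

Now split $\Xi_m=\sqrt{1-\zeta}\,\Xi'_m+\sqrt\zeta\,\Xi''_m$, where $\Xi'$ and $\Xi''$ are independent copies of $\Xi$. Define
\[
q_m(x)=\Pr\big[\Gamma^{1/2}(\sqrt{1-\zeta}\,x+\sqrt\zeta\,\xi)\in E_m\big],\qquad
f_m=\max(2\ln q_m,\,-2w^2).
\]
The function $q_m$ is smooth and positive, and
\[
\E\,{\rm e}^{f_m(\xi)}\ge\E\,q_m(\xi)^2=P_\zeta(E_m)\ge{\rm e}^{-H}.
\]
If ${\cal A}$ is the event defining $q_m(x)$, then $\nabla\ln q_m(x)=\sqrt{(1-\zeta)/\zeta}\;\E[\xi\mid{\cal A}]$. With $v=\E[\xi\mid{\cal A}]$, Jensen's inequality gives
\[
{\rm e}^{|v|^2}\le\E[{\rm e}^{\langle v,\xi\rangle}\mid{\cal A}]\le{\rm e}^{|v|^2/2}/q_m(x),
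\]
so $|v|^2\le2\ln(1/q_m(x))$. It follows that $f_m$ is $Kw$-Lipschitz with $K=3/\sqrt\zeta$.

Apply Lemma~\ref{budget} to $\Xi'$, so that $\E S\ge2\theta w^2$. For large $H_0$, Chebyshev's inequality shows that with probability at least $1-\eta$,
\[
S>\theta w^2,\qquad\max_mG_m\le2w,\qquad Z>-\theta w/2 .
\]
On this event, let $m$ attain $S$. Then $G_m>0$ and $f_m(\Xi'_m)>-2w^2$, so the truncation in $f_m$ is inactive. With $y=2\sqrt{\ln(1/q_m(\Xi'_m))}$ we have $G_m^2-y^2>2\theta w^2$ and $G_m+y\le4w$. Hence $G_m-y>\theta w/2$, and so $G_m+Z>y$.

Finally, condition on $\Xi'$. The event $X_m\in E_m$ says that $\Gamma^{1/2}\Xi''_m$ lies in an open increasing set of probability $q_m(\Xi'_m)$. Applying Lemma~\ref{crude} and averaging over $\Xi'$, we obtain
\[
\Pr[\exists m:X_m\in E_m]\ge\Pr\Big[\exists m:G_m+Z>2\sqrt{\ln(1/q_m(\Xi'_m))}\Big]\ge1-\eta.\qedhere
\]
\end{proof}

\section{Derivation of the learning results}

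Write $\alpha(u)$ for the integral in (\ref{costs}) with $u$ in place of $u_m$. As $a=\bar\Phi(u)\to0$ we have $u^2\sim2\ln(1/a)$, and therefore
\begin{equation}\label{asym}
\alpha(u)\sim2\KL(a_0,a)\sim2a_0\ln(1/a).
\end{equation}
By continuity, these three quantities and $1+u^2$ are within constant factors of each other for $a\le\bar c<a_0$. By (\ref{weights}), so are $1+W^2$, $1+D_-$ and $1+D_+$ when $c\le\bar c$. The constants depend only on $\bar c$ and $a_0$.

Let $\Delta_t$ be the largest absolute difference between the standard normal distribution function and the empirical distribution function of the coordinates of $Y=\Gamma^{1/2}\xi$. Threshold events for normals of correlation $r\ge0$ have covariance at most $r$. Thus the empirical distribution function has variance at most $\tau_t/t\to0$ at each point, and monotonicity gives $\Delta_t\to0$ in probability. In the same way, $\Var N_0(t)\le t\tau_t$.

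\begin{lemma}\label{error}
Given $0<\bar c<a_0$ and $\eta\in(0,1)$, there is $\delta>0$ such that, whenever $c\le\bar c$,
\begin{equation}\label{err}
1-L(t)\le3\Pr[\Delta_t>\delta]+2\Pr\Big[\sup_m\frac{G_m}{\sqrt{\alpha_m}}\ge\sqrt{\frac{(1-\eta)t}{\tau_t}}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar u=\bar\Phi^{-1}(\bar c)$. Since $\alpha(u)/(1+u^2)$ is bounded away from zero for $u\ge\bar u$, we can choose $u'\in(u_0,\bar u)$, and then $\delta>0$, such that $\bar\Phi(u')+\delta\le b:=a_0-\delta$ and
\[
\int_{u'}^u(u-x)^2\varphi(x)\,{\rm d}x-2\delta(u-u')^2\ge(1-\eta)\alpha(u)\qquad\text{for all }u\ge\bar u .
\]
Let $E_m$ consist of the vectors with at least $bt$ coordinates above $u_m$. If the word is not learnt, either some $X_m\in E_m$, or $N_0(t)<bt$. The latter has probability at most $\Pr[\Delta_t>\delta]$.

The squared distance from $Y$ to $E_m$ is the sum of $(u_m-Y_i)_+^2$ over the $\lceil bt\rceil$ largest coordinates. If $\Delta_t\le\delta$, these include all coordinates above $u'$. The function $x\mapsto(u_m-x)_+^2{\bf 1}_{x>u'}$ has total variation $2(u_m-u')^2$, so its empirical and normal means differ by at most $2\delta(u_m-u')^2$. Hence $\dist(Y,E_m)^2\ge(1-\eta)t\alpha_m$ for every $m$. Now apply Lemma~\ref{upper}.
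\end{proof}

\begin{proof}[Proof of Result~\ref{r1}]
If (\ref{new}) holds, then $D_+<\infty$, and the right side of (\ref{err}) tends to zero because $t/\tau_t\to\infty$.

Suppose $c\ge a_0$. Let $N'_m$ count the episodes up to $t$ with $X_{m,i}>u_0$. The pair $(X_0,X_m)$ is exchangeable, so $\Pr[N'_m\ge N_0(t)]\ge1/2$. Also $\Pr[N_m(t)<N'_m]\le t(a_0-a_m)_+$, whose infimum over $m$ is zero. Thus $L(t)\le1/2$ for every $t$.

Finally, suppose $c<a_0$ and $W=\infty$. The weights in (\ref{W}) are bounded, so the supremum there is almost surely infinite. Apply Lemma~\ref{crude} with $E_m=(u_m,\infty)^t$, for which $q_m\ge a_m^t$ by (\ref{orthant}). It shows that almost surely some rival is inferred in all $t$ episodes, so $L(t)=0$.
\end{proof}

\begin{proof}[Upper bounds in Results~\ref{r2} and \ref{r3}]
In Result~\ref{r3} take $\bar c=\bar a_1$. The supremum in (\ref{err}) has mean $\sqrt{D_+}\to\infty$ and variance at most $1/\alpha(\bar u)$. Hence the right side of (\ref{err}) tends to zero, uniformly over $t\ge(1+\eta)\tau D_+/(1-\eta)$. As $\eta$ is arbitrary,
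\[
t^*(\epsilon)\le(1+o(1))\,\tau D_+ .
\]
For $\tau=1$ this is the upper bound in (\ref{sharp}). In Result~\ref{r3}, (\ref{asym}) applies uniformly to all meanings beyond a large fixed index $m_0$. Then (\ref{weights}) gives $D_+\le(1+o(1))W^2/a_0$.
\end{proof}

\begin{proof}[Lower bounds in Results~\ref{r2} and \ref{r3}]
Fix $0<\eta<1-\epsilon$. Put $k=\min(t,\lceil a_0t+t^{2/3}\rceil)$, and let $E_m$ be the open increasing set of vectors with at least $k$ coordinates above $u_m$. Since $\Var N_0(t)\le\tau t$,
\begin{equation}\label{miss}
L(t)\le\tau t^{-1/3}+\Pr[\forall m:X_m\notin E_m].
\end{equation}
To estimate $P_\zeta(E_m)$, represent $Y$ and $Y'$ as $\sqrt{1-\zeta/2}\,U\pm\sqrt{\zeta/2}\,U'$. Here $U$ and $U'$ are independent stationary standard normal sequences with autocorrelation $r$. Both $Y_i$ and $Y'_i$ exceed $u$ if
\begin{equation}\label{both}
U_i>x:=\frac{u+1}{\sqrt{1-\zeta/2}}\qquad\text{and}\qquad|U'_i|\le1 .
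\end{equation}

\emph{Independent episodes.} For a rival with threshold $u$ and frequency $a$, let $a'=\Pr[Y_1>u,Y'_1>u]$. The usual lower bound for a binomial point probability gives
\[
-\ln P_\zeta(E_m)\le t\KL(k/t,a')+\ln(t+1).
\]
As $\zeta\to0$ and $t\to\infty$, the ratio $\KL(k/t,a')/\KL(a_0,a)$ tends to one, uniformly in $0<a\le\bar c$. It suffices to check this along sequences on which $a$ converges. If the limit is positive, then $a'$ has the same limit and the claim follows by continuity. If it is zero, (\ref{both}) gives $\bar\Phi(x)/2\le a'\le a$, so $\ln a'\sim\ln a$, and both divergences are asymptotic to $a_0\ln(1/a)$.

We can therefore fix $\zeta$ so that $H_m=(1+\eta)th_m$ is admissible in Result~\ref{r4} for all large $t$. At $t=\lfloor D_-/(1+\eta)^3\rfloor$ the expected supremum in that result is at least $1+\eta$. By (\ref{miss}), $L(t)\le\eta+o(1)$, so eventually $t^*(\epsilon)>t$. Letting $\eta\to0$ proves the lower bound in (\ref{sharp}).

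\emph{Persistent episodes.} By the inequality of \citet{Sidak}, a centred Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. So $\Pr[|U'_i|\le1\text{ for }1\le i\le k]\ge2^{-k}$, and likewise for $U$. For $u>0$ and a fixed integer $\ell$, put
\[
\Lambda=\frac{x+2}{\tau_\ell}\sum_{i=1-\ell}^{k+\ell}U_i,\qquad\mu_i=\E[U_i\Lambda].
\]
Then $\mu_i\ge x+2$ for $1\le i\le k$, and $\Var\Lambda\le(x+2)^2(k+2\ell)\tau/\tau_\ell^2$. A Gaussian change of mean, followed by the symmetry $U\mapsto-U$, gives
\begin{align*}
\Pr[|U_i-\mu_i|\le1\text{ for }1\le i\le k]
&={\rm e}^{-\Var\Lambda/2}\,\E\big[\cosh\Lambda\,;\ |U_i|\le1\text{ for }1\le i\le k\big]\\
&\ge{\rm e}^{-\Var\Lambda/2}\,2^{-k}.
\end{align*}
Together with (\ref{both}), this shows that
\[
-\ln P_\zeta(E_m)\le k\ln4+\frac{(x+2)^2(k+2\ell)\,\tau}{2\tau_\ell^2}.
\]
Choose $\zeta$ small, $\ell$ large, and then $m_0$ large. Recall that $u_m^2\sim2\ln(1/a_m)$, $a_m\le\bar a_m\to0$ and $k/t\to a_0$. For all $m>m_0$ and all large $t$, the last display is therefore at most
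\[
H_m=(1+\eta)\,a_0t\ln(1/a_m)/\tau .
\]
By (\ref{weights}), the meanings beyond $m_0$ have width $W'=W-O(1)$. Apply Result~\ref{r4} to these meanings, and then (\ref{miss}), at $t=\lfloor\tau W'^2/(a_0(1+\eta)^3)\rfloor$. As before, $t^*(\epsilon)>t$ eventually. This completes the proof of (\ref{exact}).
\end{proof}

\begin{proof}[Proof of (\ref{order})]
For independent episodes, $\Pr[\Delta_t>\delta]\le2{\rm e}^{-2t\delta^2}$ \citep{Massart}. Use this and Gaussian concentration in (\ref{err}), with $\eta=1/2$ and $\bar c=c$. This bounds $t^*(\epsilon)$ by a constant multiple of $D_++\ln(1/\epsilon)$, and gives the upper bound.

By (\ref{orthant}), $1-L(t)\ge c^t$, so $t^*(\epsilon)\ge\ln\epsilon/\ln c$. By (\ref{sharp}), we also have $t^*(\epsilon)\ge t^*(1/2)\ge D_-/2$ once $W$ exceeds a constant depending on $c$ and $a_0$. For smaller $W$, the term $W^2$ is absorbed by $\ln(1/\epsilon)\ge\ln2$. The case $W=\infty$ is covered by Result~\ref{r1}.
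\end{proof}

\section{The extremal spaces and the examples}

\emph{Attaining the lower bound in (\ref{sharp}).} Take $M$ independent rivals of frequency $a$. Then $D_-\sim\ln M/\KL(a_0,a)$ as $M\to\infty$. For $a<b<a_0$, Chernoff's bound gives
\[
1-L(t)\le\Pr[N_0(t)<bt]+M{\rm e}^{-t\KL(b,a)} .
\]
Taking $b$ close to $a_0$ shows that $t^*(\epsilon)\le(1+o(1))D_-$.

\emph{Attaining the upper bound in (\ref{sharp}).} Let $d=n^6$. Take rivals with threshold $u=\bar\Phi^{-1}(a)$ and vectors $\sqrt{1-n^{-4}}\,e+n^{-2}z$. Here $z$ runs over a countable dense subset of the unit sphere of $\Real^d$, and the unit vector $e$ is orthogonal to $\Real^d$. Let the target be independent of the rivals. Then $D_+\sim n^2/\alpha(u)$ as $n\to\infty$.

At $t=\lfloor(1-\eta)n^2/\alpha(u)\rfloor$, the records of the rivals are $Y+n^{-2}Az$, where $Y=\sqrt{1-n^{-4}}\,\xi$ and $A$ is a standard Gaussian $t\times d$ matrix. The squared Frobenius norm of $AA^{\sf T}/d-I$ has mean $t(t+1)/d\to0$. Since $A$ has a nontrivial kernel, it maps the unit sphere and the unit ball onto the same set. So, with probability tending to one, the closure of the set of records contains the ball of radius $(1-o(1))n$ about $Y$.

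Take $u''$ slightly below $u_0$, or $u''=-\infty$ if $a_0=1$. Raise every coordinate of $Y$ in $(u'',u]$ to just above $u$. By the law of large numbers, with probability tending to one the squared displacement is at most $(1-\eta/2)n^2$, and at least $N_0(t)$ coordinates now exceed $u$. The latter condition is open, so some rival satisfies it. Thus $L(t)\to0$, and $t^*(\epsilon)\sim D_+$.

\emph{Power laws.} For $x>0$, a union bound shows that the supremum in (\ref{W}) exceeds $x$ with probability at most $\sum_ma_m^{x^2}$. If $c<1$ and the frequencies obey a power-law bound, this is $O(c^{x^2})$ for large $x$. Hence $W<\infty$, whatever the correlations. Conversely, suppose $R_{mm'}\le\rho<1$ for distinct rivals and $W<\infty$, and let $n(a)$ count the rivals of frequency at least $a$. Sudakov's inequality gives $\ln n(a)=O(\ln(1/a))$, which is a power-law bound on the ranked frequencies.

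\emph{Hierarchies.} The normalising constants lie between $1/2$ and $1/\sqrt3$, so by (\ref{weights}) they do not affect whether $W$ is finite. Descend the tree, always choosing the child with the largest variable. This bounds the expected supremum of the path sums below by a constant times the series in (\ref{tree}). Taking the largest absolute value at each depth bounds it above by a constant times
\[
\sum_j2^{-j}\sqrt{\ln(n_1\cdots n_j)}\le2\sum_j2^{-j}\sqrt{\ln n_j}.
\]

\emph{Blends.} \citet{Talagrand} proved that a bounded countable subset of a Hilbert space with finite expected Gaussian supremum lies in the closed convex hull of a sequence $y_k$ with $|y_k|^2\le K/\ln(k+1)$, for some $K<\infty$. In the representation of Section~\ref{examples}, $y_k$ is a meaning of frequency $\exp(-1/(2|y_k|^2))\le(k+1)^{-1/(2K)}$. Conversely, any such sequence has finite width by the union bound above, and passing to a subset of its closed convex hull cannot increase the width.

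\emph{Logarithmic decay.} The rivals with $M/2\le m\le M$ give $W^2\ge(1-o(1))\ln M/\ln\ln M$. For the reverse inequality take $x^2=(1+\eta)\ln M/\ln\ln M$, with $0<\eta<1$, and split the union bound at $\ln m=(\ln M)^{1-\eta/2}$:
\[
\sum_{m\le M}a_m^{x^2}\le{\rm e}^{(\ln M)^{1-\eta/2}}c^{x^2}+M^{1-(1+\eta)(1-\eta/2)}\to0 .
\]
The supremum in (\ref{W}) has bounded variance, so $W\le x+O(1)$. Thus $W^2\sim\ln M/\ln\ln M$, and (\ref{log}) follows from Result~\ref{r3}.

\end{document}
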